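\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zb}{z^{\flat}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}

\title{Exactly Which Mixed-Integer Programs Can Be Tamed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aspman, Korpas and Mare\v{c}ek proposed to apply automatic differentiation to
``nice'' conic mixed-integer programs through the tameness of their subadditive
duals. We determine exactly what tame dual functions can certify. For any regular
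cone and any real data, the best bound from a dual function that is tame on bounded
sets equals the best bound from a finite branch-and-bound tree, and a piecewise
linear function attains it. This gives a necessary and sufficient condition for tame
strong duality. The condition holds for bounded programs, for rational convex
quadratic constraints and for almost every right-hand side, but it fails for a nice
program with one feasible point. We also find the exact value of the globally tame
dual. Finally, we give a reformulation that needs no niceness: if the data depend
definably on parameters, then near almost every parameter the optimal value agrees
almost everywhere with that of a single continuous conic program.
\end{abstract}

\section{Introduction}

Training a binarized neural network (BNN) is a mixed-integer program (MIP)
\cite{BK}, whereas the theory of backpropagation concerns locally Lipschitz functions
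that are \emph{tame}, that is, definable in an o-minimal structure \cite{BP}. Aspman,
Korpas and Mare\v{c}ek \cite{AKM} connected the two. Their main theorem says that
every \emph{nice} conic MIP has an equivalent reformulation that is tame. The
reformulation is the subadditive dual, and their argument passes through tameness on
compact sets.

For one instance, the existence of some tame problem with the right value says
little, since a constant objective would do. To differentiate, one needs either a
tame optimal dual function, or a reformulation that stays valid as the data vary. We
strengthen the theorem in both directions.

\begin{itemize}
\item Dual functions that are tame on bounded sets certify exactly the bounds that
finite branch-and-bound certifies (Theorem~\ref{thm:main}). Piecewise linear
functions suffice, even if the cone is not tame.
\item For almost every right-hand side, the optimal dual function can be taken both
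piecewise linear and Lipschitz, so it obeys a chain rule (Theorem~\ref{thm:lip}).
\item For dual functions that are tame on the whole space, we again find the exact
value (Theorem~\ref{thm:global}).
\item Every definable family of conic MIPs is, locally and almost everywhere, one
parametric continuous conic program (Theorem~\ref{thm:family}). The matrices and the
cone may vary, and no feasibility, boundedness or rationality is assumed.
\end{itemize}

The first result also corrects the scope of \cite{AKM}. The proof there uses
boundedness of the continuous relaxation, which niceness does not imply. Our
condition covers that bounded case and much more. However,
Section~\ref{sec:example} gives a nice MIP for which no optimal dual function is
tame on bounded sets, or even continuous.

We build on strong subadditive duality for conic MIPs \cite{MDV,KM}, which gives an
optimal function with no guarantee of tameness. Structured solutions are known for
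rational linear programs \cite{BJ77,BJ82}, for bounded conic integer programs
\cite{SD}, and in the form of generator functions \cite{AnKM}. Branch-and-bound trees
are known to give dual functions \cite{W}, but in general not subadditive ones. The
closest result to Theorem~\ref{thm:family} is that of Xu, Wei and Yu \cite{XWY}, who
answered a question of \cite{LVZ}: a compact mixed-integer convex representable set
is a finite union of convex sets. That theorem needs joint convexity in the
parameters and the variables, which is lost when parameters enter the matrix.

Several of our tools are borrowed. Induction on the dimension through the flatness
theorem goes back to Lenstra \cite{L}; unbounded convex sets are treated in
\cite{KP,BCCZ}, and flatness is also used in \cite{XWY}. The link between
subadditive functions and semigroups is classical \cite{J}, as is lexicographic
separation \cite{ML}. Theorem~\ref{thm:lip} uses norm penalties, as in
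\cite{FAS,BNP}, and finitely many multipliers, in the spirit of \cite{BOW}.

\section{Background}

We first recall the subadditive dual and the facts we need from tame geometry. We
then identify the convex sets on which branch-and-bound can terminate.

\paragraph{Conic MIPs and the subadditive dual}
Let $K\subseteq\R^m$ be a regular cone (closed, convex, pointed and
full-dimensional) with dual cone $K^*$. Write $u\succeq w$ for $u-w\in K$. For real
data $A,G,b,c,d$, put
\begin{equation}\label{eq:mip}
z(u)=\inf\{c^Tx+d^Ty:\ Ax+Gy\succeq u,\ x\in\Z^n,\ y\in\R^{n'}\},
\qquad z^*=z(b).
\end{equation}
The MIP with right-hand side $b$ is \emph{nice} \cite{AKM} if
\begin{itemize}
\item[(A)] it is feasible, and
\item[(B)] some $\lambda\in K^*$ satisfies $A^T\lambda=c$ and $G^T\lambda=d$.
\end{itemize}
A third condition in \cite{AKM}, on the non-differentiable points of the objective,
is automatic for \eqref{eq:mip}. Condition (B) gives $z(u)\ge\lambda^Tu$ for all $u$.

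A function $f:\R^m\to\R$ is \emph{dual feasible} if it is subadditive and
non-decreasing for $\succeq$, has $f(0)=0$, and satisfies
\begin{equation}\label{eq:dual}
f(\pm A^j)=\pm c_j,\qquad \bar f(\pm G^k)=\pm d_k
\end{equation}
for all columns $A^j$ and $G^k$. Here
$\bar f(u)=\limsup_{\delta\downarrow0}f(\delta u)/\delta$. The subadditive dual
maximizes $f(b)$ over these functions. For a nice MIP the maximum exists and equals
$z^*$ \cite[Thm.~3]{KM}. We use the following standard description.

\begin{lemma}\label{lem:feas}
A function $f:\R^m\to\R$ is dual feasible if and only if it is subadditive and
$f\le z$. In that case $f(u+Ax+Gy)=f(u)+c^Tx+d^Ty$ for all $u$, $y$ and $x\in\Z^n$.
\end{lemma}

\begin{proof}
Let $f$ be dual feasible. Letting $N\to\infty$ in $f(sG^k)\le Nf(sG^k/N)$ gives
$f(sG^k)\le sd_k$ for all real $s$. Hence $f(Ax+Gy)\le c^Tx+d^Ty$ for $x\in\Z^n$, and
monotonicity gives $f\le z$.

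Conversely, let $f\le z$ be subadditive. Then $0\le f(0)\le z(0)\le0$. For $w\in K$
we have $f(-w)\le z(-w)\le 0$, so $f$ is non-decreasing. Finally,
$f(\pm(Ax+Gy))\le\pm(c^Tx+d^Ty)$. With subadditivity this gives the stated identity,
and hence \eqref{eq:dual}.
\end{proof}

\paragraph{Tame topology}
All o-minimal structures below contain the semialgebraic sets. A set is
\emph{semilinear} if it is a finite Boolean combination of half-spaces, and a
function is semilinear if its graph is. Semilinear sets are closed under projection
and are definable in every such structure. A set or function is \emph{locally tame}
(\emph{locally semilinear}) if its restriction to every bounded box is tame
(semilinear). We use two consequences of cell decomposition \cite{vdD}:
\begin{itemize}
\item[(T1)] the boundary of a definable set is nowhere dense and Lebesgue null;
\item[(T2)] a definable real function on an open set is $C^1$ near almost every point.
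\end{itemize}

\paragraph{Lattice flats}
A \emph{lattice flat} is the affine hull $W$ of a non-empty subset of $\Z^n$. Thus
$W=x_0+L$, with $x_0\in\Z^n$ and $L$ a rational subspace. A unimodular affine change
of variables turns $W$ into $\R^r\times\{0\}$, and we use this identification freely.
An \emph{integer form} is a map $x\mapsto\pi^Tx$ with $\pi\in\Z^n$.

\begin{definition}
A convex set $C\subseteq\R^n$ is \emph{wide in} a lattice flat $W$ if
$C\cap W\neq\emptyset$ and every integer form that is bounded on $C\cap W$ is constant
on $W$. It is \emph{thin} if it is wide in no lattice flat.
\end{definition}

Lattice points are lattice flats, so a thin set contains none. The converse fails:
the line $x_2=\sqrt2x_1+\frac12$ has no lattice point, but it is wide in $\R^2$.
Convex subsets of thin sets are thin.

The flatness theorem (see \cite{KL}) provides constants $\omega(r)$ with the following
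property. If a compact convex subset of $\R^r$ has interior points but no lattice
point, then some non-zero integer form varies by at most $\omega(r)$ on it.

\begin{lemma}\label{lem:flat}
Let $C\subseteq W=x_0+L$ be convex and wide in $W$. If $C$ has interior points
relative to $W$, then it contains a lattice point. In any case, $C+(L\cap\Z^n)$ is
dense in $W$.
\end{lemma}

\begin{proof}
We may take $W=\R^r$ with $r\ge1$. Suppose $C$ contains a closed ball but no lattice
point. Choose increasing compact convex sets $C_j\subseteq C$ that contain the ball
and whose union is dense in $C$. Flatness gives a non-zero $\pi_j\in\Z^r$ for each
$C_j$, and the ball bounds $\|\pi_j\|$. So one $\pi$ occurs infinitely often. It is
bounded on $C$, a contradiction. For the second claim, apply the first to $C+B-a$,
where $a\in\R^r$ and $B$ is any open ball around $0$.
\end{proof}

\paragraph{Branch-and-bound}
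A \emph{split} replaces a set $C$ by its two children $C\cap\{\pi^Tx\le k\}$ and
$C\cap\{\pi^Tx\ge k+1\}$, where $\pi\in\Z^n$ and $k\in\Z$. A \emph{refutation} of $C$
is a finite tree of splits with root $C$ and empty leaves.

\begin{lemma}\label{lem:branch}
A convex set has a refutation if and only if it is thin.
\end{lemma}

\begin{proof}
Let $C$ be thin and non-empty. Then $n\ge1$, and after a unimodular change of
variables $x_n$ is bounded on $C$. Finitely many splits on $x_n$ leave only empty
sets and slices $C\cap\{x_n=k\}$ with $k\in\Z$. These are thin in $\R^{n-1}$, so
induction on $n$ gives a refutation.

Now let $C$ be wide in $W$. It suffices to show that every split has a child that is
wide in $W$. If $\pi$ is constant on $W$, its value there is an integer, and one
child contains $C\cap W$. Otherwise, by symmetry, $\pi$ is unbounded above on
$C\cap W$. Then $C'=C\cap W\cap\{\pi^Tx\ge k+1\}$ is non-empty. Suppose that
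$|\sigma^Tx|\le R$ on $C'$, with $\sigma\in\Z^n$. Given $x\in C\cap W$, choose
$x'\in C'$ with $\pi^Tx'$ so large that $(x+x')/2\in C'$. Then $|\sigma^Tx|\le3R$.
So $\sigma$ is bounded on $C\cap W$, and is therefore constant on $W$.
\end{proof}

\paragraph{Non-smooth differentiation}
A locally Lipschitz function $f$ \emph{obeys the chain rule} if, for every absolutely
continuous curve $u:[0,1]\to\R^m$ and almost every $s$, we have
$\frac{d}{ds}f(u(s))=\xi^T\dot u(s)$ for all Clarke subgradients $\xi$ of $f$ at
$u(s)$. Every tame locally Lipschitz function does so \cite{BP}.

\section{Main Result}

We begin with the condition that takes the place of boundedness. It concerns the
convex sets
\[
F_t=\{x\in\R^n:\ Ax+Gy\succeq b\ \text{ and }\ c^Tx+d^Ty<t\ \text{ for some }y\}.
\]

\begin{definition}
The \emph{branching bound} of a nice MIP is $\zb=\sup\{t: F_t\text{ is thin}\}$. The
MIP is \emph{tameable} if $F_{z^*}$ is thin.
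\end{definition}

Clearly $\lambda^Tb\le\zb\le z^*$. By Lemma~\ref{lem:branch}, $F_t$ is thin exactly
when there is a finite branch-and-bound tree in which the continuous relaxation at
every leaf is infeasible or has value at least $t$.

\begin{proposition}\label{prop:classes}
A nice MIP is tameable in each of the following cases:
\begin{itemize}
\item[(a)] $F_{z^*}$ is bounded, as happens when $x$ is bounded on the continuous
relaxation;
\item[(b)] the continuous relaxation is given by finitely many linear or convex
quadratic inequalities whose coefficients, apart from the constant terms, are
rational.
\end{itemize}
\end{proposition}

\begin{proof}
The set $F=F_{z^*}$ contains no lattice point. Suppose it is wide in $W$. In case
(a), $W$ must be a point, which is impossible.

In case (b), write $w=(x,y)$ and let the inequalities be
$q_i(w)=w^TS_iw+a_i^Tw+\beta_i\le0$, with $S_i$ positive semidefinite. Let $Y$ be the
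set of their solutions with $x\in W$, and take $w_0\in\ri Y$. If $q_i(w_0)=0$, then
$q_i$ vanishes on $Y$ by convexity. Hence every direction $e$ of $\aff Y$ satisfies
$S_ie=0$ and $a_i^Te=0$ for these $i$, and its $x$-part is parallel to $W$.
Conversely, these conditions on $e$ give $w_0\pm\eps e\in Y$ for small $\eps$. So the
direction space of $\aff Y$ is rational.

The set $F\cap W$ is the projection of a non-empty relatively open subset of $Y$, so
its direction space is rational too. By wideness, this space equals that of $W$.
Lemma~\ref{lem:flat} then gives a lattice point in $F$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Consider a nice conic MIP, with any regular cone and any real data. Every dual
feasible $f$ that is locally tame or continuous satisfies $f(b)\le\zb$, and some
locally semilinear dual feasible $f$ satisfies $f(b)=\zb$. Moreover, the following
are equivalent:
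\begin{enumerate}
\item the subadditive dual has a locally tame optimal solution;
\item it has a locally semilinear optimal solution;
\item the MIP is tameable;
\item a finite branch-and-bound tree proves the bound $z^*$.
\end{enumerate}
\end{theorem}

The proof rests on a separation theorem in which semigroups take the role of
half-spaces.

\begin{lemma}\label{lem:sep}
Let $E$ be a finite-dimensional real vector space, and let $Q\subseteq E$ be closed
under addition and under multiplication by positive scalars. Let $V:\R^n\to E$ be
linear, let $p\in E$, and put $F=\{x: p-Vx\in Q\}$. Call $T\subseteq E$
\emph{admissible} if
\[
Q\subseteq T,\qquad T+T\subseteq T,\qquad T+V\Z^n=T.
\]
\begin{itemize}
\item[(i)] If $F$ is not thin, then every admissible $T$ that is locally tame or open
contains $p$.
\item[(ii)] If $F$ is thin, then some locally semilinear admissible $T$ omits $p$.
\end{itemize}
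\end{lemma}

\begin{proof}
(i) Let $F$ be wide in $W=x_0+L$, with $x_0\in\Z^n$. Put $p'=p-Vx_0$ and
\[
C=\tfrac12\big((F\cap W)-x_0\big),\qquad X=\{x\in L:\ \tfrac12p'-Vx\in T\}.
\]
The set $C$ is wide in $L$, and $\frac12p'-VC\subseteq\frac12Q=Q$. So $X$ contains
$C+(L\cap\Z^n)$, and it is dense in $L$ by Lemma~\ref{lem:flat}. Since $X$ is open or
locally tame, its interior in $L$ is also dense; in the second case this follows from
(T1). Hence there is an $x\in X\cap(-X)$. Then
$p'=(\frac12p'-Vx)+(\frac12p'+Vx)\in T$, and so $p\in T$.

(ii) We use induction on $n+\dim E$. If $Q=\emptyset$, take $T=\emptyset$. Otherwise
consider the convex cone $D=Q+V\R^n$.

\emph{Case 1: $p$ is not an interior point of $D$.} There is a non-zero linear form
$\ell$ with $\ell\ge\ell(p)$ on $D$. Then $\ell\ge0$ on $D$, $\ell\circ V=0$ and
$\ell(p)\le0$. If $\ell(p)<0$, take $T=\{\ell\ge0\}$. If $\ell(p)=0$, the data
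$(\ker\ell,\,Q\cap\ker\ell,\,V,\,p)$ define the same set $F$. Induction gives a set
$T'\subseteq\ker\ell$ for them. Then $T=\{\ell>0\}\cup T'$ is admissible and locally
semilinear, and it omits $p$.

\emph{Case 2: $p$ is an interior point of $D$.} Now $F$ is non-empty and thin. So
$n\ge1$, and after a unimodular change of variables $x_n$ is bounded on $F$. Let
$v=Ve_n$, let $V'$ be the restriction of $V$ to the first $n-1$ coordinates, and put
$D'=Q+V'\R^{n-1}$.

We claim that neither $v$ nor $-v$ lies in $\cl D'$. Since $\ri D=\ri D'+\R v$
\cite[Cor.~6.6.2]{R}, there is an $s_0$ with $p-s_0v\in\ri D'$. Suppose that
$\eta v\in\cl D'$, with $\eta=\pm1$. The midpoint of a point of $\ri D'$ and a point
of $\cl D'$ lies in $D'$, and $D'$ is a cone. Hence $p-s_0v+s\eta v\in D'$ for all
$s>0$. So $x_n$ takes all the values $s_0-s\eta$ on $F$, which contradicts its
boundedness.

Separating $\mp v$ from $\cl D'$ gives linear forms $\ell_\pm$ that are non-negative
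on $D'$ and satisfy $\ell_\pm(v)=\pm1$. Both vanish on $V'\R^{n-1}$. So the cone
$H=\{\ell_+\ge0,\ \ell_-\ge0\}$ is admissible for $(Q,V')$, and
\begin{equation}\label{eq:range}
w-kv\in H\quad\Longleftrightarrow\quad-\ell_-(w)\le k\le\ell_+(w).
\end{equation}
For each of the finitely many integers $k$ with $p-kv\in H$, the slice
$\{x':(x',k)\in F\}$ is thin. Induction gives a locally semilinear $T_k$ that is
admissible for $(Q,V')$ and omits $p-kv$. Put
\[
T=\Big(H\cap\bigcap_kT_k\Big)+\Z v .
\]
This set is admissible for $(Q,V)$ and omits $p$. By \eqref{eq:range}, a bounded box
meets only finitely many of the translates, so $T$ is locally semilinear.
\end{proof}

From now on we take $E=\R^m\times\R$ and
\[
Vx=(Ax,\,c^Tx),\qquad Q=\{(u,t):\ Gy\succeq u\text{ and }d^Ty<t\text{ for some }y\}.
\]
Then $V\Z^n+Q=\{(u,t):z(u)<t\}$, and the point $p=(b,t)$ gives $F=F_t$. The next
lemma turns semigroups into dual functions.

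\begin{lemma}\label{lem:fun}
Let $T\subseteq E$ be closed under addition and contain $\{(u,t):z(u)<t\}$. Suppose
$(b,t_0)\notin T$, where $t_0\ge\lambda^Tb$. Then some dual feasible $f$ has
$f(b)=t_0$. If $T$ is semilinear or locally semilinear, then so is $f$.
\end{lemma}

\begin{proof}
Put $M=t_0-\lambda^Tb$ and
\[
g(u)=\inf\{s\ge0:\ (u,\lambda^Tu+s)\in T\},\qquad f(u)=\lambda^Tu+\min\{g(u),M\}.
\]
The function $g$ is subadditive with values in $[0,\infty]$, so $f$ is real-valued
and subadditive. Since $z(u)\ge\lambda^Tu$, we have $f\le z$, and $f$ is dual
feasible by Lemma~\ref{lem:feas}. As $(0,\eps)\in T$ for all $\eps>0$, no point
$(b,t)$ with $t\le t_0$ lies in $T$. Thus $g(b)\ge M$ and $f(b)=t_0$. Finally, the
graph of $f$ is obtained from $T$ by linear maps and Boolean operations, and over a
bounded box only a bounded part of $T$ matters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
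Let $f$ be dual feasible and locally tame or continuous. By Lemma~\ref{lem:feas},
$T=\{(u,t):f(u)<t\}$ is admissible, and it is locally tame or open. For $t>\zb$ the
set $F_t$ is not thin, so Lemma~\ref{lem:sep}(i) gives $f(b)<t$. Hence $f(b)\le\zb$.

Next, $F_{\zb}$ is thin. Suppose instead that it is wide in $W$, and take
$x\in F_{\zb}\cap W$. Then $x\in F_t$ for some $t<\zb$. The set
$\frac12(x+(F_{\zb}\cap W))$ is wide in $W$ and lies in $F_{(t+\zb)/2}$. But the latter
set is thin, because $(t+\zb)/2<\zb$.

Lemmas~\ref{lem:sep}(ii) and~\ref{lem:fun} now give a locally semilinear dual
feasible $f$ with $f(b)=\zb$. So each of statements 1--3 is equivalent to $\zb=z^*$.
Statements 3 and 4 are equivalent by Lemma~\ref{lem:branch}.
\end{proof}

The functions just constructed may be discontinuous. The chain rule needs Lipschitz
functions, and these are almost always available.

\begin{theorem}\label{thm:lip}
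Assume \textup{(B)}. For almost every $b$ with $z(b)<\infty$, and for every such $b$
at which the dual has any Lipschitz optimal solution, the dual has an optimal solution
\begin{equation}\label{eq:minmax}
f(u)=\min_{x\in\Z^n}\Big(c^Tx+\max_{\mu\in\Delta}\mu^T(u-Ax)\Big),
\end{equation}
where $\Delta$ is finite and finitely many $x$ suffice on each bounded box.
\end{theorem}

\begin{proof}
\emph{Step 1: an exact penalty.} We first show that, for some $\rho\ge\|\lambda\|$,
\begin{equation}\label{eq:calm}
z(u)\ge z^*-\rho\|u-b\|\qquad\text{for all }u.
\end{equation}
If a Lipschitz optimal solution exists, this follows from Lemma~\ref{lem:feas}. For
the other case we use that a coordinatewise non-decreasing function $\R^m\to\R$ is
differentiable almost everywhere \cite{CC}. Since $K$ contains a basis, this applies
to $z_M(u)=\min\{z(u),\lambda^Tu+M\}$ for each $M\in\N$. So for almost every $b$ with
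$z(b)<\infty$, some $z_M$ is differentiable at $b$ and has $z_M(b)=z^*$. This gives
\eqref{eq:calm} near $b$. After increasing $\rho$, the bound $z(u)\ge\lambda^Tu$
gives it everywhere. Put
\[
\psi(u)=\inf\{d^Ty+\rho\|u-w\|:\ Gy\succeq w\},\qquad h(u,x)=c^Tx+\psi(u-Ax).
\]
Both functions are sublinear, and $\lambda^Tu\le\psi(u)\le\rho\|u\|$. Hence $h$ is
finite and $h(u,x)\ge\lambda^Tu$. Also $\inf_{x\in\Z^n}h(u,x)\le z(u)$, and
\eqref{eq:calm} gives $h(b,x)\ge z^*$ for $x\in\Z^n$.

\emph{Step 2: directions in which integrality is irrelevant.} The set
$P=\{x:h(0,x)<1\}$ is an open convex neighbourhood of $0$. Let $L$ be the common
kernel of the integer forms that are bounded on $P$. Then $L$ is rational, and
$\dist(\cdot,L)$ is bounded on $P$.

The set $P$ is wide in $L$. To see this, write $x\in P$ as $x'+x''$, with $x'\in L$
and $x''\perp L$. Since $x''$ is bounded, one $\delta>0$ gives $-\delta x''\in P$ for
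all $x\in P$. By convexity, $\delta x'/(1+\delta)\in P\cap L$. So an integer form
bounded on $P\cap L$ is bounded on $P$, and therefore vanishes on $L$.

Let $x\in\Z^n+L$ and $\eps>0$. By Lemma~\ref{lem:flat}, $x+\eps(P\cap L)$ contains a
lattice point, so $z^*\le h(b,x)+\eps$. Thus $h(b,\cdot)\ge z^*$ on $\Z^n+L$.

\emph{Step 3: finitely many multipliers.} The function $g(u)=\inf_{x\in L}h(u,x)$ is
sublinear, and $\lambda^Tu\le g(u)\le\psi(u)$. So it is the support function of a
compact set $\Delta_0$ in the ball of radius $\rho$. Moreover,
\[
c^Tx+g(u-Ax)=\inf_{x'\in x+L}h(u,x').
\]
At $u=0$, this is a non-negative, positively homogeneous function of $x$. It vanishes
on $L$, and it is less than $1$ exactly on $P+L$. Hence it is at least
$2\kappa\dist(x,L)$ for some $\kappa>0$. Its vanishing on $L$ also shows that
$\mu^TAx=c^Tx$ for all $x\in L$ and $\mu\in\Delta_0$.

Let $\Delta\subseteq\Delta_0$ be a finite $\eps$-net with $\eps\|A\|\le\kappa$, and
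let $g_x(u)$ be the bracket in \eqref{eq:minmax}. It depends only on the coset $x+L$.
Taking the representative orthogonal to $L$, we obtain
\begin{equation}\label{eq:coercive}
g_x(u)\ge\kappa\dist(x,L)-\rho\|u\|,\qquad g_0(u)\le\rho\|u\|.
\end{equation}
These bounds persist if $\Delta$ is enlarged within $\Delta_0$. As $L$ is rational,
only finitely many cosets $x+L$ with $x\in\Z^n$ lie within a given distance of $L$.
So finitely many $x$ suffice on each box, and $g_x(b)<z^*$ for only finitely many
cosets. For each of those, add to $\Delta$ a maximizer of $\mu^T(b-Ax)$ over
$\Delta_0$. By Step 2, now $f(b)\ge z^*$. The function $f$ is subadditive, and
$f(u)\le\inf_{x\in\Z^n}h(u,x)\le z(u)$. So it is dual feasible and optimal.
\end{proof}

\begin{corollary}
Under \textup{(B)}, for almost every feasible right-hand side, the MIP is tameable and
has a Lipschitz, locally semilinear optimal dual function that obeys the chain rule.
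\end{corollary}

\begin{proof}
The function \eqref{eq:minmax} is Lipschitz, and on each box it agrees with a
semilinear Lipschitz function. Any curve stays in the interior of some box, so
\cite{BP} applies. Tameability follows from Theorem~\ref{thm:main}.
\end{proof}

We next ask for functions that are tame on all of $\R^m$. Here the treatment of sign
constraints matters. Let $I\subseteq\{1,\dots,n\}$, and impose $x_j\ge0$ for $j\in I$
in \eqref{eq:mip}, separately from the conic constraint. For $j\in I$, the equations
in \eqref{eq:dual} are then relaxed to $f(A^j)\le c_j$, and the equation in (B) to
$\lambda^TA^j\le c_j$. The first sentence of Lemma~\ref{lem:feas} and all of
Lemma~\ref{lem:fun} remain true, with the same proofs. For $R\in\N$, put
\[
X_R=\big\{x\in\R^n:\ x_j\in\{0,1,\dots,R\}\cup[R,\infty)\text{ for all }j\in I\big\},
\]
and let $z^{(R)}$ be the optimal value at $b$ when $x$ ranges over $X_R$.

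\begin{theorem}\label{thm:global}
Assume \textup{(A)} and \textup{(B)} in this setting. Every tame dual feasible $f$ has
$f(b)\le z^{(R)}$ for some $R$. For every $R$, some semilinear dual feasible $f$ has
$f(b)=z^{(R)}$. Hence the tame dual has value $\sup_Rz^{(R)}$, and a tame function
certifies $z^*$ if and only if $z^{(R)}=z^*$ for some $R$. If $I=\emptyset$, the tame
dual has exactly the value of the continuous relaxation.
\end{theorem}

\begin{proof}
Let $f$ be tame and dual feasible. The set $\{s\in\R: f(sA^j)\le sc_j\}$ is a finite
union of points and intervals, and it is closed under addition. For $j\in I$ it
contains all non-negative integers, and hence a half-line $[R,\infty)$. For
$j\notin I$ it contains $\Z$, hence two opposite half-lines, and hence all of $\R$.
So for large $R$ we have $f(Ax+Gy)\le c^Tx+d^Ty$ whenever $x\in X_R$. This gives
$f(b)\le z^{(R)}$.

For the converse we use lexicographic separation: if a convex set $Y$ is disjoint
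from a convex cone $Q$, then some semilinear $H\supseteq Q$ is closed under addition
and disjoint from $Y$. This is trivial if $Y$ or $Q$ is empty. Otherwise, take
$\ell\ne0$ with $\ell\ge0$ on $Q$ and $\ell\le0$ on $Y$. Then put
$H=\{\ell>0\}\cup H'$, where $H'$ is given by induction on the dimension, applied in
$\ker\ell$.

Let $p=(b,z^{(R)})$. The set $X_R$ is closed under addition and is a finite union of
polyhedra $P_i$. Each $p-VP_i$ is disjoint from $Q$, and so gives a set $H_i$. Then
$T=VX_R+\bigcap_iH_i$ is semilinear and closed under addition. It contains
$\{(u,t):z(u)<t\}$ and omits $p$. Now apply Lemma~\ref{lem:fun}.
\end{proof}

Finally, we give a primal reformulation that needs neither (A) nor (B). Let
$A,G,b,c,d$ and $K$ depend on $\theta\in\R^N$, definably in one o-minimal structure.
Minimizing over $y$ gives a definable function $\varphi(\theta,x)$ that is convex in
$x$, in the sense that its strict epigraph is convex. This is all we use, so
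definable convex losses are allowed too.

\begin{theorem}\label{thm:family}
Let $\varphi:\R^N\times\R^n\to[-\infty,\infty]$ be definable and convex in $x$. Put
\[
\zeta(\theta)=\inf_{x\in\Z^n}\varphi(\theta,x),\qquad
\zeta_W(\theta)=\inf_{x\in W}\varphi(\theta,x).
\]
For almost every $\theta_0$ there are a neighbourhood $U$ of $\theta_0$ and a lattice
flat $W$ such that $\zeta=\zeta_W$ almost everywhere on $U$.
\end{theorem}

Thus integrality can be replaced by one fixed system of linear equations. The
function $\zeta_W$ is definable. So by (T2), $\zeta$ is approximately differentiable
at almost every point where it is finite, with the gradient of a continuous program.

\begin{proof}
Call $\theta_0$ \emph{good} if such $U$ and $W$ exist. Since $\R^N$ is second
countable, it suffices to show that almost every point has a neighbourhood in which
almost every point is good.

\emph{Step 1: families of subspaces.} Let $(H_\theta)$ be a definable family of
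affine subspaces of $\R^n$, possibly empty. We claim that almost every $\theta_0$ has
a neighbourhood $U$ and an affine subspace $H$, possibly empty, such that
\begin{equation}\label{eq:const}
H\subseteq H_\theta\ \text{ for all }\theta\in U,\qquad
H\cap\Z^n=H_\theta\cap\Z^n\ \text{ for almost all }\theta\in U.
\end{equation}
Let $H^\circ_\theta$ be the set of $x$ that lie in $H_{\theta'}$ for all $\theta'$
near $\theta$. This is again a definable family of affine subspaces. By (T1), its
dimension is constant near almost every $\theta_0$. A finite affine basis of
$H^\circ_{\theta_0}$ lies in $H^\circ_\theta$ for all $\theta$ near $\theta_0$. So
$H^\circ_\theta$ equals a fixed $H$ on a neighbourhood $U$. The sets $H_\theta$ and
$H^\circ_\theta$ have the same lattice points unless $\theta$ is on the boundary of
$\{\theta':x\in H_{\theta'}\}$ for some $x\in\Z^n$. These countably many boundaries
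are null, which proves \eqref{eq:const}.

\emph{Step 2: functions bounded above on their domain.} Put
$D_\theta=\{x:\varphi(\theta,x)<\infty\}$. Suppose that, for some $\tau\in\R$, we have
$\varphi(\theta,\cdot)<\tau$ on $D_\theta$ for all $\theta$. We use induction on $n$,
the case $n=0$ being trivial. Apply Step 1 to $H_\theta=\aff D_\theta$ and to the
linear spaces
\[
\Pi_\theta=\{\pi\in\R^n:\ \pi^Tx\text{ is bounded on }D_\theta\}.
\]
Around almost every point we get an open box $U$ and subspaces $H$ and $\Pi$ as in
\eqref{eq:const}. There are three cases.

Suppose $H\neq\R^n$. Choose a lattice flat $W'\ne\R^n$ containing $H\cap\Z^n$. For
almost every $\theta\in U$, all lattice points of $D_\theta$ lie in $W'$. So the
induction hypothesis applies in $W'$.

Suppose $H=\R^n$ and $\Pi\cap\Z^n=\{0\}$. For almost every $\theta\in U$, the set
$D_\theta$ has interior points and is wide in $\R^n$. Let
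$\varphi(\theta,x)<t<\infty$ and $0<\eps<1$. By Lemma~\ref{lem:flat},
$(1-\eps)x+\eps D_\theta$ contains a lattice point. By convexity,
$\varphi(\theta,\cdot)<(1-\eps)t+\eps\tau$ there. Letting $\eps\to0$ gives
$\zeta(\theta)=\zeta_{\R^n}(\theta)$.

Suppose $\Pi$ contains a non-zero integer vector. After a unimodular change of
variables, $e_n\in\Pi$. The definable function $\sup\{|x_n|:x\in D_\theta\}$, taken
to be $0$ if $D_\theta=\emptyset$, is finite on $U$. By (T2), it is bounded near
almost every point of $U$. By induction, almost every point is also good for each of
the countably many slices $x_n=k\in\Z$. Around such a point there are a box $U'$ and
finitely many lattice flats $W_k$ with $\zeta=\min_k\zeta_{W_k}$ almost everywhere
on $U'$. The definable sets $\{\theta\in U':\zeta_{W_j}=\min_k\zeta_{W_k}\}$ cover
$U'$. By (T1), almost every point of $U'$ is interior to one of them, and so is good.

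\emph{Step 3: the general case.} For $\tau\in\N$, let $\varphi_\tau$ equal $\varphi$
where $\varphi<\tau$, and $+\infty$ elsewhere. Let $\iota$ equal $0$ where
$\varphi<\infty$, and $+\infty$ elsewhere. Step 2 applies to all these functions.
Almost every $\theta_0$ is good for all of them, and also avoids the boundaries of
the countably many definable sets
\[
\{\theta:\varphi(\theta,x)<\tau\}\quad(x\in\Z^n,\ \tau\in\N),\qquad
\{\theta:D_\theta\cap W\neq\emptyset\}\quad(W\text{ a lattice flat}).
\]
Fix such a $\theta_0$. If $\zeta(\theta_0)<\infty$, then $\zeta<\tau$ near $\theta_0$
for some $\tau$. Passing from $\varphi$ to $\varphi_\tau$ does not change infima that
are below $\tau$, so the flat for $\varphi_\tau$ shows that $\theta_0$ is good. Thus
almost every point with $\zeta<\infty$ is good.

If $\zeta(\theta_0)=\infty$, take the flat $W$ for $\iota$. Near $\theta_0$, the set
$D_\theta\cap W$ is either always empty or never empty. In the first case,
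$\zeta=\zeta_W=\infty$ almost everywhere nearby. In the second, $\zeta<\infty$ almost
everywhere nearby. In both cases almost every nearby point is good.
\end{proof}

\section{Two Examples}\label{sec:example}

\paragraph{A nice MIP with no tame optimal dual}
For $\theta\in\R$, consider
\begin{equation}\label{eq:ex}
\min\ x_3\quad\text{s.t.}\quad x_2-\theta x_1+\tfrac12x_3=\tfrac12,\quad
0\le x_3\le1,\quad x\in\Z^3,
\end{equation}
written with four inequalities and $K=\R^4_+$. A unit multiplier on $x_3\ge0$ gives
(B). Let $\theta$ be irrational. The only feasible point is $(0,0,1)$. So the MIP is
nice, its feasible set is compact, and $z^*=1$.

For every $t>0$, however, $F_t$ contains the line $x_2=\theta x_1+\frac12$, $x_3=0$.
This line is wide in the plane $x_3=0$, so $\zb=0$. By Theorem~\ref{thm:main}, no
locally tame or continuous dual function proves any positive bound. The same happens
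with rational second-order cone data. Following \cite{LVZ}, replace $\theta x_1$ by a
variable $y$ with $\|(x_1,x_1)\|\le y$ and $\|(y,y)\|\le2x_1$. This forces
$y=\sqrt2x_1\ge0$, and the remaining half-line is still wide. So
Proposition~\ref{prop:classes}(b) does not extend to such constraints.

The primal reformulation does apply. The value of \eqref{eq:ex} is $0$ if $\theta$ is
a rational with even reduced denominator, and $1$ otherwise. It is tame on no
interval, but it equals $\zeta_W$ almost everywhere for $W=\{(0,0,1)\}$. So the null
set within $U$ in Theorem~\ref{thm:family} cannot be removed. Nor can the null set of
points $\theta_0$. The function $\min_{x\in\Z}|\theta x-1|$ is continuous for
$\theta\ne0$ and vanishes exactly at the reciprocals of the non-zero integers, so
$\theta_0=0$ is not good.

\paragraph{Binarized neural networks}
Take the training MIP of \cite{BK} used in \cite{AKM}, with a margin in its strict
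inequalities and a loss that is linear in the binary outputs. More generally, take
any feasible mixed-binary linear program with bounded variables. Put the bounds
$x_j\le1$ among the rows and let $I=\{1,\dots,n\}$. Linear programming duality gives
(B), and $z^{(1)}=z^*$. So Theorem~\ref{thm:global} gives a globally semilinear
optimal dual function.

Here we can write down a Lipschitz one:
\[
f(u)=\inf\big\{c^Tx+d^Ty+\rho\,\|(u-Ax-Gy)^+\|_1:\
x\in(\{0\}\cup[1,\infty))^n,\ y\in\R^{n'}\big\}.
\]
For $\rho\ge\|\lambda\|_\infty$, this function is finite, semilinear, Lipschitz,
subadditive and at most $z$. On each of the $2^n$ polyhedra $P_i$ that make up $X_1$,
the linear program at $b$ is infeasible or has value at least $z^*$, and its dual is
feasible by (B). So there is a $\mu_i\ge0$ with
\[
c^Tx+d^Ty+\mu_i^T(b-Ax-Gy)\ge z^*\qquad\text{for all }x\in P_i\text{ and all }y.
\]
If also $\rho\ge\max_i\|\mu_i\|_\infty$, then $f(b)=z^*$.

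For a picture, take $\min\{x: x\ge\frac12,\ x\in\Z_+\}$ and $\rho=2$. The formula
gives the optimal function $f(u)=\min\{2u^+,\max\{1,u\}\}$, which has four pieces. If
$x$ is treated as a free integer variable instead, Theorem~\ref{thm:global} shows that
no globally tame dual function proves more than $\frac12$.

\section{Conclusions and Limitations}

We have replaced a proposed sufficient condition for taming the subadditive dual by
an exact one: local tameness has precisely the strength of finite branch-and-bound.
No o-minimal structure does better than piecewise linear functions, locally or
globally. Even where the dual cannot be tamed, definable families have a tame primal
reformulation, locally and almost everywhere.

These are existence results. We do not bound the number of linear pieces, and we do
not claim an efficient training algorithm. The exceptional null sets in
Theorems~\ref{thm:lip} and~\ref{thm:family} may contain instances of interest, such
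as rational ones. A natural next question is how the size of the smallest tame dual
function compares with that of the smallest branch-and-bound tree.

\end{document}
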